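\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\def\ep{\varepsilon}
\def\D{{\cal D}}
\def\E{{\bf E}\,}
\def\tr{\operatorname{tr}}

\begin{document}
\centerline{\bf\large GAUSSIAN COMPARISON PRINCIPLE FOR SMALL BALL}
\centerline{\bf\large PROBABILITIES OF INFINITELY DIVISIBLE PROCESSES}
\bigskip

{\it\footnotesize Under a Cram\'er-type condition on the L\'evy measure, we
reduce the small ball problem for a symmetric infinitely divisible vector in a
Hilbert space to the Gaussian one. The reduction loses a constant factor in the
radius and a factor arbitrarily close to one in the logarithm of the
probability. For L\'evy-driven moving averages with spectral density
$\exp(-C|\omega|^\alpha)$ that satisfy the same condition, we find the critical
growth exponent of the number of small jumps above which the logarithmic
asymptotics is Gaussian. For the Gaussian and the complex Cauchy kernels, and
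for regular growth of this number, we compute the asymptotics above, at and
below the threshold.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Small ball probabilities in a Hilbert norm are well understood for Gaussian
random functions, see the survey \cite{NP}. Here we study them for infinitely
divisible random functions, such as stable processes, shot noise and other
stochastic integrals with respect to a L\'evy noise.

Let $X$ be an infinitely divisible vector in a real separable Hilbert space $H$,
with Gaussian covariance operator $Q_0$ and L\'evy measure $\Lambda$. Thus,
$$\big|\E e^{i\langle y,X\rangle}\big|=
\exp\Big(-\frac12\langle Q_0y,y\rangle-\psi(y)\Big),\qquad
\psi(y)=\int\limits_H\big(1-\cos\langle x,y\rangle\big)\,\Lambda(dx).\eqno(1.1)$$
For symmetric $X$ we are interested in the growth, as $\ep\to0$, of
$$\varphi(\ep)=-\ln{\bf P}\{\|X\|\le\ep\}.$$

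In the Gaussian case $\varphi$ is determined by the eigenvalues $\lambda_k$ of
the covariance. The comparison theorem of Li \cite{Li} allows one to perturb
them when computing the exact asymptotics. Nazarov \cite{Na} showed that on the
logarithmic level, under a mild growth condition, it is enough to know the
leading term of the counting function
${\cal N}(\lambda)=\#\{k:\lambda_k>\lambda\}$. For smooth processes he deduced
the following formula.\medskip

{\bf Proposition 1} (\cite[Theorem 2]{Na}). {\it Let $X$ be a centered Gaussian
vector whose counting function is unbounded and slowly varying at zero. Then}
$$\varphi(\ep)\sim\frac12\int\limits_{1/u}^1{\cal N}(\lambda)\,
\frac{d\lambda}\lambda,\qquad\mbox{\it where}\quad{\cal N}(1/u)\sim2u\ep^2,
\qquad\ep\to0.$$

Together with the spectral asymptotics of Widom \cite{W}, this settles the case
of the stationary Gaussian processes ${\cal R}_{C,\alpha}$ with spectral density
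$\exp(-C|\omega|^\alpha)$. Their rates in the uniform norm were found in
\cite{AILZ}, and smooth fields of tensor product type were treated in \cite{KN}.

Much less is known when $\Lambda\ne0$. For real L\'evy processes in the uniform
norm, Aurzada and Dereich \cite{AD} found the rate up to constants. In the
symmetric case it consists of the cost of having no large jumps and of a term of
Gaussian type produced by the remaining jumps. For stable processes there are
results based on self-similarity \cite{LS}, and estimates based on metric entropy
and on the conditionally Gaussian representation \cite{LL}, \cite{ALL}. We do not
know of an earlier counterpart of Proposition 1 for infinitely divisible laws.

We show that the two mechanisms seen in \cite{AD} give the answer in general,
provided that the jumps to be suppressed are chosen optimally. By a
{\bf splitting} we mean a decomposition $\Lambda=\Lambda_1+\Lambda_2$ into two
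nonnegative measures such that $\Lambda_1(H)<\infty$ and
$\int\|x\|^2\Lambda_2(dx)<\infty$. We delete the jumps governed by $\Lambda_1$
and replace what is left of $X$ by the centered Gaussian vector $G_Q$ with the
same covariance
$$Q=Q_0+\int\limits_Hx\otimes x\ \Lambda_2(dx).\eqno(1.2)$$
Taking the infimum over all splittings, we set
$$\Psi(\ep)=\inf\Big(\Lambda_1(H)-\ln{\bf P}\{\|G_Q\|\le\ep\}\Big).\eqno(1.3)$$

To exclude lattice effects we impose a condition of Cram\'er type:\medskip

\noindent{\bf(C)} {\it for every $\theta\in(0,1)$ there is
$c=c(\theta)\in(0,1]$ such that}
$$\psi(y)\ge(1-\theta)\int\limits_H\Big(1-e^{-c\langle x,y\rangle^2/2}\Big)\,
\Lambda(dx),\qquad y\in H.$$

{\bf Theorem 1}. {\it Let $X$ be a symmetric infinitely divisible vector
satisfying {\rm(C)}. For every $\theta>0$ there is $M$, depending only on
$\theta$ and on the function $c(\cdot)$, such that for all $\ep>0$
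$$\varphi(M\ep)\le(1+\theta)\Psi(\ep)+2,\qquad
\Psi(M\ep)\le(1+\theta)\varphi(\ep)+2.\eqno(1.4)$$
In particular, if one of the functions $\varphi$, $\Psi$ is unbounded and slowly
varying at zero, then
$$\ln{\bf P}\{\|X\|\le\ep\}\sim-\Psi(\ep),\qquad\ep\to0.\eqno(1.5)$$
The same holds without symmetry if ${\bf P}\{\|X\|\le\ep\}$ is replaced
throughout by $\sup_{f\in H}{\bf P}\{\|X-f\|\le\ep\}$.}\medskip

No moments of $X$ are required. If $\Psi$ is unbounded and
$\Psi(\ep)=O(\Psi(2\ep))$, as happens for power rates, then (1.4) gives
$\varphi\asymp\Psi$.\medskip

{\bf Remark 1}. Condition (C) holds with a universal function $c(\cdot)$ if
$\Lambda$ is a mixture of uniform distributions on segments $[0,x]$. Indeed, the
mean of $1-\cos$ over $[0,t]$ is $1-\frac{\sin t}t$, and this is at least
$(1-\theta)(1-e^{-ct^2/2})$ for all $t$ if $c$ is small. This class contains all
stable and all selfdecomposable laws, see \cite{J}. On the line it contains every
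L\'evy density which is nonincreasing in $|x|$. By the Riemann--Lebesgue lemma,
(C) also holds for every finite absolutely continuous measure on the line with a
finite second moment.\medskip

{\bf Remark 2}. Some such condition is needed. Let $X=(e^{-k}\eta_k)\in\ell_2$,
where the $\eta_k$ are independent and each is a difference of two independent
Poisson variables with mean $1/2$. Then $\Psi(\ep)\sim\ln(1/\ep)$, whereas
$\varphi(\ep)\sim-\ln{\bf P}\{\eta_1=0\}\cdot\ln(1/\ep)$ and
${\bf P}\{\eta_1=0\}>1/e$.\medskip

Theorem 1 is proved in \S2. In \S3 we apply it to smooth moving averages of a
symmetric L\'evy noise whose L\'evy measure $\nu$ has a finite second moment and
satisfies (C). The results there hold in every $L_p$-norm, $2\le p\le\infty$.
Suppose that $\nu\{|x|>e^{-v}\}$ grows like $v^\beta$. The process with the
covariance of ${\cal R}_{C,\alpha}$ then obeys the Gaussian formulas of \cite{Na}
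if $\beta>1+\frac1\alpha$, and violates them if $\beta<1+\frac1\alpha$
(Theorem~3). For the Gaussian kernel in any dimension and for the complex Cauchy
kernel we find the logarithmic asymptotics across the transition (Theorems 4
and~5). In the Cauchy case the critical constant is a capacity for the Robin
boundary problem.

\section{Proof of Theorem 1}

For a nuclear operator $S\ge0$ put $\D(S)=\frac12\ln\det(I+S)$. If $B\ge0$ is
also nuclear, then $\D(S+B)-\D(S)=\D(B^{1/2}(I+S)^{-1}B^{1/2})$. Hence
$$0\le\D(S+B)-\D(S)\le\min\Big\{\D(B),\ \frac12\tr\big((I+S)^{-1}B\big)\Big\}.
\eqno(2.1)$$

For a random vector $Y$ we write
$$\ell_Y(u)=-\ln\E e^{-u\|Y\|^2/2},\qquad
\varphi_Y(\ep)=-\ln{\bf P}\{\|Y\|\le\ep\}.$$
Splitting the expectation according to whether $\|Y\|\le\ep$, we get
$$\ell_Y(u)\le\varphi_Y(\ep)+\frac{u\ep^2}2,\eqno(2.2)$$
$$\varphi_Y(\ep)\le\ell_Y(u)+1\qquad\mbox{if}\quad
\frac{u\ep^2}2\ge\ell_Y(u)+1.\eqno(2.3)$$
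Since $\ell_{G_Q}(u)=\D(uQ)$, the analogue of (1.3) for Laplace transforms is
$$\Phi(u)=\inf\big(\Lambda_1(H)+\D(uQ)\big)
=\inf\Big(\Lambda_1(H)+\frac u2\int\limits_0^\infty
\frac{{\cal N}_Q(\lambda)\,d\lambda}{1+u\lambda}\Big).\eqno(2.4)$$
Here the infimum is again over all splittings, and ${\cal N}_Q$ is the counting
function of $Q$.

The main step is an estimate for the determinant of a Poisson sum of rank one
operators. It does not involve the dimension.\medskip

{\bf Lemma 1}. {\it Let $\Pi$ be a Poisson point process in $H$ whose intensity
$\Lambda'$ integrates $\min\{1,\|x\|^2\}$. Let $S_0\ge0$ be nuclear, and let
$S_\Pi=S_0+\sum_{x\in\Pi}x\otimes x$. For $\theta\in(0,1)$ put
$$V(S)=\int\limits_H\Big(1-\big(1+\langle(I+S)^{-1}x,x\rangle\big)^{-\theta/2}
\Big)\,\Lambda'(dx).$$
Then, with the infimum taken over nuclear operators,}
$$-\ln\E e^{-\D(S_\Pi)}\ge\inf_{S\ge S_0}\big(V(S)+(1-\theta)\D(S)\big).$$

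{\bf Proof}. The operator $S_\Pi$ is a.s. nuclear. Since
$-\D=(V-\theta\D)-(V+(1-\theta)\D)$, it suffices to show that
$$\E\exp\big(V(S_\Pi)-\theta\D(S_\Pi)\big)\le1.\eqno(2.5)$$

Suppose first that $\Lambda'$ is finite. Give the points of $\Pi$ independent
uniform arrival times in $[0,1]$, and let $S_t$ be $S_0$ plus the sum of
$x\otimes x$ over the points that have arrived by time $t$. This is a Markov jump
process with a bounded rate. The function $g=e^{-\theta\D}$ satisfies
$$g(S+x\otimes x)=g(S)\big(1+\langle(I+S)^{-1}x,x\rangle\big)^{-\theta/2},$$
so the generator maps $g$ to $-Vg$. Therefore
$$g(S_t)\exp\int\limits_0^tV(S_{t'})\,dt'$$
is a bounded martingale with initial value $g(S_0)\le1$. The operators $S_t$
increase with $t$, and $V$ decreases in the operator order. So the integral over
$[0,1]$ is at least $V(S_1)$, and (2.5) follows.

In the general case let $V^{(j)}$ and $S^{(j)}\le S_\Pi$ correspond to the
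restriction of $\Lambda'$ to $\{\|x\|>1/j\}$. We have
$$V^{(j)}(S_\Pi)-\theta\D(S_\Pi)\le V^{(j)}(S^{(j)})-\theta\D(S^{(j)}),$$
and (2.5) follows by monotone convergence.\hfill$\square$\medskip

{\bf Lemma 2}. {\it {\rm1.} For every infinitely divisible $X$ we have
$\inf_f\ell_{X-f}(u)\le\Phi(2u)$. If $X$ is symmetric, then
$\ell_X(u)\le\Phi(u)$.

{\rm2.} Let {\rm(C)} hold. For every $\theta\in(0,1)$ there is $\kappa>0$,
depending only on $\theta$ and $c(\cdot)$, such that
$\ell_{X-f}(u)\ge(1-\theta)\Phi(\kappa u)$ for all $f\in H$ and $u>0$.}\medskip

{\bf Proof}. Let $P$ be a finite-dimensional orthogonal projection, and let $\xi$
be a standard Gaussian vector in $PH$. Since
$e^{-u\|Px\|^2/2}=\E e^{i\sqrt u\langle\xi,x\rangle}$, formula (1.1) gives
$$\E e^{-u\|P(X-f)\|^2/2}\le
\E\exp\Big(-\frac u2\langle Q_0\xi,\xi\rangle-\psi(\sqrt u\,\xi)\Big),
\eqno(2.6)$$
with equality if $X$ is symmetric and $f=0$. Below we let $P$ increase to $I$
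and use dominated convergence.

1. Fix a splitting. Then
$$\frac12\langle Q_0y,y\rangle+\psi(y)\le\frac12\langle Qy,y\rangle+\Lambda_1(H)
-\int\limits_H\cos\langle x,y\rangle\,\Lambda_1(dx).$$
The law of $\xi$ weighted by $e^{-u\langle Q\xi,\xi\rangle/2}$ is
$e^{-\D(uPQP)}$ times a centered Gaussian law. Under the latter law all the
cosines have positive means. By Jensen's inequality, the right-hand side of (2.6)
is at least $\exp(-\Lambda_1(H)-\D(uQ))$. This proves the claim for symmetric
$X$.

In general, write $X=X_1+X_2$ with independent summands, $X_1$ being compound
Poisson with L\'evy measure $\Lambda_1$. Let $X_2'$ be an independent copy of
$X_2$. The symmetric vector $X_2-X_2'$ has covariance $2Q$, so
$\ell_{X_2-X_2'}(u)\le\D(2uQ)$ by what we have just proved. Hence
$\ell_{X_2-f}(u)\le\D(2uQ)$ for some $f$. It remains to note that
${\bf P}\{X_1=0\}\ge e^{-\Lambda_1(H)}$.

2. Let $\theta\le1/2$ and $c=c(\theta)$. Put $S_0=cuQ_0$, and let $\Lambda'$ be
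the image of $(1-\theta)\Lambda$ under $x\mapsto\sqrt{cu}\,x$. By (C) and the
formula for the Laplace functional of a Poisson process, the right-hand side of
(2.6) does not exceed
$$\E e^{-\langle S_\Pi\xi,\xi\rangle/2}=\E e^{-\D(PS_\Pi P)},$$
where $\Pi$ is independent of $\xi$. So Lemma 1 yields
$$\ell_{X-f}(u)\ge\inf_{S\ge S_0}\big(V(S)+(1-\theta)\D(S)\big).$$

Fix $S\ge S_0$ and put $q(x)=cu\langle(I+S)^{-1}x,x\rangle$. Define $m\ge1$ by
$(1+m)^{-\theta/2}=\theta$. By concavity,
$$1-(1+q)^{-\theta/2}\ge(1-\theta)\min\{1,q/m\}.$$
The ellipsoid $\{q\le m\}$ is bounded and contains a neighborhood of the origin.
Hence the restrictions $\Lambda_1$ and $\Lambda_2$ of $\Lambda$ to $\{q>m\}$ and
to $\{q\le m\}$ form a splitting. With
$B=\frac{cu}m\int x\otimes x\,\Lambda_2(dx)$ we obtain
$$V(S)\ge(1-\theta)^2\Big(\Lambda_1(H)+\tr\big((I+S)^{-1}B\big)\Big).$$
Since $S+B\ge\frac{cu}mQ$, inequality (2.1) implies
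$$V(S)+(1-\theta)\D(S)\ge(1-\theta)^2\big(\Lambda_1(H)+\D(S+B)\big)
\ge(1-\theta)^2\,\Phi(cu/m).$$
Replacing $\theta$ by $\theta/2$, we get the claim.\hfill$\square$\medskip

We now return to the probabilities. Let $\theta\le1/4$.

First, choose $u$ so that $u\ep^2=\theta(\Psi(\ep)+1)$. Inequality (2.2) for the
vectors $G_Q$ gives $\Phi(2u)\le(1+\theta)\Psi(\ep)+\theta$. By Lemma 2 there is
$f$, equal to zero in the symmetric case, such that
$\ell_{X-f}(u)\le(1+\theta)\Psi(\ep)+1$. If $M^2\ge4/\theta$, then (2.3) applies
with the radius $M\ep$, and
$$\varphi_{X-f}(M\ep)\le(1+\theta)\Psi(\ep)+2.$$

Next, take any $f$ for which $A=\varphi_{X-f}(\ep)$ is finite, and choose $u$ so
that $u\ep^2=2\theta(A+1)$. By Lemma 2 and (2.2),
$(1-\theta)\Phi(\kappa u)\le(1+\theta)A+\theta$. So some splitting satisfies
$$\Lambda_1(H)+\ell_{G_Q}(\kappa u)\le(1+3\theta)A+1.$$
If $M^2\ge2/(\kappa\theta)$, then (2.3) applies to $G_Q$ with the radius $M\ep$,
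and
$$\Psi(M\ep)\le(1+3\theta)A+2.$$
As $\theta$ is arbitrary, (1.4) is proved in both versions. Relation (1.5) is an
immediate consequence.\hfill$\square$

\section{Examples}

In this section $K\subset\mathbb R^d$ is a bounded Lipschitz domain and
$H=L_2(K)$. A space of complex-valued functions is regarded as a real Hilbert
space. We put
$$\varphi_p(\ep)=-\ln{\bf P}\{\|X\|_{L_p(K)}\le\ep\},\qquad2\le p\le\infty,$$
and write $\ep=e^{-L}$, $L\to\infty$. The notation $f\lesssim g$ means that
$\limsup f/g\le1$. The letter $C$ denotes various constants independent of $L$.

For smooth processes the function $\Phi$ of the space $L_2(K)$ also controls the
stronger norms.\medskip

{\bf Theorem 2}. {\it Let $X$ be a symmetric infinitely divisible element of
every Sobolev space $W_2^m(K)$, and let {\rm(C)} hold in $L_2(K)$. Let $F$ be
regularly varying at infinity with a positive index, and let $2\le p\le\infty$.
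Then $\Phi(e^{2L})\lesssim F(L)$ implies $\varphi_p(e^{-L})\lesssim F(L)$, and
$\Phi(e^{2L})\gtrsim F(L)$ implies $\varphi_p(e^{-L})\gtrsim F(L)$.}\medskip

{\bf Proof}. It suffices to prove the second implication for $p=2$ and the first
one for $p=\infty$. By (2.2) and Lemma 2,
$\varphi_2(e^{-L})\ge(1-\theta)\Phi(\kappa e^{2L})-\frac12$, which gives the
second implication.

For the first one, fix $m>d$ and equip $W_2^m(K)$ with the norm
$$\|x\|_*^2=e^{2L}\|x\|_{L_2}^2+\|x\|_{W_2^m}^2.$$
Given a splitting in $L_2(K)$, transfer to $\Lambda_1$ the part of $\Lambda_2$
lying outside the unit ball of $\|\cdot\|_{W_2^m}$. This increases
$\Lambda_1(H)$ by at most $C$, does not increase $Q$, and ensures that
$\E\|G_Q\|^2_{W_2^m}\le C$. By (2.1), the second term of $\|\cdot\|_*^2$ then
adds at most $C$ to $\ell_{G_Q}(1)$. So part 1 of Lemma 2 gives
$$-\ln\E e^{-\|X\|_*^2/2}\le\Phi(e^{2L})+C.$$
By (2.3), the event $\|X\|_*^2\le CF(L)$ has probability at least
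$\exp(-\Phi(e^{2L})-C)$. On this event, for large $L$,
$$\|X\|_{L_\infty}\le C\|X\|_{L_2}^{1-\frac d{2m}}\|X\|_{W_2^m}^{\frac d{2m}}
\le e^{-(1-\frac dm)L}.$$
Thus $\varphi_\infty(e^{-L})\lesssim F(\frac m{m-d}L)$, and we let
$m\to\infty$.\hfill$\square$\medskip

Let $\eta$ be a homogeneous L\'evy noise in $\mathbb R^d$, so that
$$\E\exp\Big(i\int f\,d\eta\Big)=
\exp\Big(-\iint\big(1-\cos(xf(s))\big)\,\nu(dx)\,ds\Big).$$
From now on we assume that
$$\nu\ \mbox{ is symmetric and satisfies (C) on the line,}\qquad
\int x^2\,\nu(dx)=1.\eqno(3.1)$$
We consider the stationary moving averages
$$X(t)=\int\limits_{\mathbb R^d}h(t-s)\,\eta(ds),\qquad t\in K,$$
where $h$ belongs to all spaces $W_2^m(\mathbb R^d)$. The covariance of $X$ does
not depend on $\nu$. The noise will enter our formulas through the function
$$n(v)=\nu\{x:\ |x|>e^{-v}\}.$$
For a compound Poisson noise $n$ is bounded. For the symmetric gamma noise,
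$\nu(dx)=\frac1{2|x|}e^{-|x|}dx$, we have $n(v)\sim v$. For a tempered stable
noise $n$ grows exponentially.

Put $h_s=h(\cdot-s)\in H$. The measure $\Lambda$ is the image of $ds\,\nu(dx)$
under $(s,x)\mapsto xh_s$. So $X$ inherits (C), and Theorem 2 applies. Splittings
of $\Lambda$ are the images of decompositions of $ds\,\nu(dx)$ into a deleted and
a retained part. Let $r(s)$ be the mass of the part of $\nu$ deleted at the point
$s$, and let $w(s)=e^{-2v_s}\le1$ be the second moment of the retained part. Then
$$\Lambda_1(H)=\int r(s)\,ds,\qquad Q=T[w]\equiv\int w(s)\,h_s\otimes h_s\,ds.$$
By Chebyshev's inequality,
$$r(s)\ge n(v)-e^{2v}w(s)\quad\mbox{for all }v;\qquad
\mbox{in particular,}\quad r(s)\ge n(v_s)-1.\eqno(3.2)$$
Conversely, let $n(v)=O(v^\beta)$ as $v\to\infty$. If we delete at $s$ exactly
the jumps with $|x|>e^{-v}$, $v\ge0$, then
$$r(s)=n(v),\qquad
w(s)\le2\int\limits_v^\infty e^{-2y}n(y)\,dy\le C(1+v)^\beta e^{-2v}.\eqno(3.3)$$
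We shall also use the Fredholm expansion
$$e^{2\D(uT[w])}=\sum_{k=0}^\infty\frac{u^k}{k!}\int
\det\big(\langle h_{s_i},h_{s_j}\rangle\big)_{i,j\le k}\,
\prod_{j=1}^kw(s_j)\,ds_j.\eqno(3.4)$$

Our first example is $K=(0,1)$ and
$$h(t)=\frac1{2\pi}\int\limits_{\mathbb R}e^{it\omega-a|\omega|^\alpha}\,d\omega,
\qquad a,\alpha>0.\eqno(3.5)$$
Then $X$ has the covariance of the Gaussian process ${\cal R}_{2a,\alpha}$. Put
$F_G(L)=-\ln{\bf P}\{\|{\cal R}_{2a,\alpha}\|_{L_2}\le e^{-L}\}$. It is shown in
\cite[\S3]{Na} that
$$\D(e^{2L}T[1])\sim F_G(L)\sim\left\{\begin{array}{ll}
c_{a,\alpha}\,L^{1+\frac1\alpha},&\alpha\le1,\\[2mm]
\dfrac{L^2}{2(1-\frac1\alpha)\ln L},&\alpha>1,
\end{array}\right.\eqno(3.6)$$
with explicit constants $c_{a,\alpha}>0$.\medskip

{\bf Theorem 3}. {\it Assume {\rm(3.1)} and {\rm(3.5)}, and let
$2\le p\le\infty$.

{\rm1.} If $n(v)/v^{1+\frac1\alpha}\to\infty$ as $v\to\infty$, then
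$\varphi_p(e^{-L})\sim F_G(L)$.

{\rm2.} If $n(v)=O(v^\beta)$ for some $\beta<1+\frac1\alpha$, then
$\limsup\varphi_p(e^{-L})/F_G(L)<1$. For $\alpha\le1$ this ratio tends to
zero.}\medskip

{\bf Proof}. 1. Let $u=e^{2L}$. Deleting nothing, we get
$\Phi(u)\le\D(uT[1])$.

Now take any splitting. The Gram determinants in (3.4) are nonnegative, so the
function $t\mapsto\D(uT[w^t])$ is convex. Comparing it with its tangent at $t=0$,
we obtain
$$\D(uT[w])\ge\D(uT[1])-\int v_s\,\rho(s)\,ds,\qquad
\rho(s)=u\langle(I+uT[1])^{-1}h_s,h_s\rangle.\eqno(3.7)$$
(If $v_s$ is unbounded, we truncate it and pass to the limit.) By the Plancherel
theorem and the Cauchy--Schwarz inequality,
$$\rho(s)=\sup_{y\ne0}\frac{u\langle y,h_s\rangle^2}
{\|y\|^2+u\langle T[1]y,y\rangle}\le\frac1{2\pi}\int\limits_{\mathbb R}
\frac{ue^{-2a|\omega|^\alpha}\,d\omega}{1+ue^{-2a|\omega|^\alpha}}
\le CL^{\frac1\alpha}.$$
Further, $\int\rho$ is the derivative of the positive convex function
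$L\mapsto\D(e^{2L}T[1])$. Hence
$$\int\rho(s)\,ds\le\frac{\D(e^{4L}T[1])}L\le\frac{CF_G(L)}L.$$
Fix $\delta>0$. For large $L$, (3.2) and the assumption on $n$ give
$r(s)\ge v_s\rho(s)$ wherever $v_s\ge\delta L$. So (3.7) implies
$$\int r(s)\,ds+\D(uT[w])\ge\D(uT[1])-C\delta F_G(L),$$
with $C$ independent of $\delta$ and of the splitting. Thus
$\Phi(e^{2L})\sim F_G(L)$, and Theorem 2 gives the claim.

2. Write (3.5) as a sum of two integrals over $(0,\infty)$, and turn the rays of
integration through the angles $\pm\frac\pi{4(1+\alpha)}$. We see that $h$ is
analytic and $O(1/|z|)$ in a double sector around the real axis. So, for large
$|s|$, the function $h(z-s)$ is bounded by $C/|s|$ in the disc $|z|\le|s|/C$. Its
Taylor expansion shows that $h_s$ lies within $C|s|^{-1}(C/|s|)^k$ of the
$k$-dimensional space of real polynomials of degree less than $k$. Therefore, for
large $R$, the $(k+1)$-th eigenvalue of $T[{\bf1}_{|s|>R}]$ is at most
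$(C/R)^{2k}$. Summing over $k$, we get
$$\D\big(e^{2L}T[{\bf1}_{|s|>R}]\big)\le\frac{L^2}{2\ln(R/C)}+CL.\eqno(3.8)$$

Delete the jumps with $|s|\le R$ and $|x|>e^{-2L}$. By (3.3), the jumps retained
on $|s|\le R$ contribute $o(1)$ to the trace of $e^{2L}Q$. By (2.1) and (3.8),
$$\Phi(e^{2L})\le2Rn(2L)+\frac{L^2}{2\ln(R/C)}+CL.\eqno(3.9)$$
Take $R=L^\tau$. If $\alpha\le1$ and $\tau>0$ is small, the right-hand side is
$o(F_G(L))$. If $\alpha>1$, we choose $\tau\in(1-\frac1\alpha,2-\beta)$ and obtain
$\Phi(e^{2L})\lesssim L^2/(2\tau\ln L)$. It remains to use (3.6) and
Theorem~2.\hfill$\square$\medskip

For $\alpha=2$ we can describe the whole transition, in any dimension. In this
case $X$ is, up to a constant factor, the solution of the heat equation with
initial data $\eta$ at a fixed time.\medskip

{\bf Theorem 4}. {\it Assume {\rm(3.1)}. Let $h(t)=e^{-|t|^2}$,
$t\in\mathbb R^d$, and let $n$ be regularly varying at infinity with index
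$\beta\ge0$. Put
$$F_1(L)=\frac{2^d}{(d+1)!}\cdot\frac{L^{d+1}}{\ln^dL},\qquad
F_2(L)=\frac{\pi^{\frac d2}\,\Gamma(\beta+1)}{\Gamma(\beta+1+\frac d2)}\cdot
L^{\frac d2}\,n(L).$$
Then, for $2\le p\le\infty$,}
$$\varphi_p(e^{-L})\sim\Big(F_1(L)^{-\frac1d}+F_2(L)^{-\frac1d}\Big)^{-d}.
\eqno(3.10)$$

{\bf Remark 3}. Here $F_1$ is the rate for the Gaussian white noise, cf.\
\cite{KN}, and $F_2$ is the cost of having no jump that is visible on $K$ at the
level $e^{-L}$. For $d=1$ the Gaussian rate is $L^2/\ln L$. The symmetric gamma
noise gives $\frac43L^{3/2}$, and a compound Poisson noise gives
$2\nu(\mathbb R)L^{1/2}$.\medskip

{\bf Proof}. Put $\gamma=\beta+\frac d2$. By dominated convergence, for fixed
$\tau>0$
$$\int\limits_{|s|^2<\tau L}n(\tau L-|s|^2)\,ds\sim\tau^\gamma F_2(L).
\eqno(3.11)$$
Let ${\cal P}_k$ be the space of real polynomials of degree less than $k$. We
shall take $k=\lfloor\sigma L/\ln L\rfloor$ with fixed $\sigma$. If $\sigma>0$,
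then
$$d_k\equiv\dim{\cal P}_k\sim\frac{\sigma^d}{d!}\cdot\frac{L^d}{\ln^dL},\qquad
\Big(\frac{C\sqrt L}k\Big)^{2k}=e^{-\sigma L+o(L)}.$$
Note also that for $0\le\tau\le1$
$$\frac{L^{d+1}}{\ln^dL}\int\limits_0^{2(1-\tau)}\Big(1-\tau-\frac\sigma2\Big)\,
\frac{\sigma^{d-1}\,d\sigma}{(d-1)!}=(1-\tau)^{d+1}F_1(L).\eqno(3.12)$$

{\it Upper bound}. Fix $\tau\in[0,2]$, $\tau\ne1$. At the points with
$|s|^2<\tau L$ delete the jumps with $|x|>e^{|s|^2-\tau L}$. The deleted mass is
given by (3.11), and (3.3) shows that $w(s)e^{-2|s|^2}\le e^{-2\tau L+o(L)}$
uniformly in $s$.

The region $|s|>2\sqrt L$ contributes $o(1)$ to the trace of $e^{2L}T[w]$, so by
(2.1) we may discard it. Let $\lambda_j$ be the eigenvalues of the remaining
operator. Expand the last factor of
$h_s(t)=e^{-|s|^2}e^{-|t|^2}e^{2t\cdot s}$ by Taylor's formula. For
$|s|\le2\sqrt L$, the distance from $h_s$ to $e^{-|t|^2}{\cal P}_k$ is at most
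$e^{-|s|^2+C\sqrt L}(C\sqrt L)^k/k!$. Hence, for every $\sigma\ge0$,
$$\sum_{j>d_k}\lambda_j\le e^{-(2\tau+\sigma)L+o(L)}.$$
If $\tau>1$, we take $\sigma=0$ and get $\D(e^{2L}T[w])=o(1)$. If $\tau<1$, the
eigenvalues beyond any fixed $\sigma>2(1-\tau)$ contribute $o(1)$, and the
contribution of the others is estimated by Riemann sums of (3.12). In both cases
$$\Phi(e^{2L})\lesssim(1-\tau)_+^{d+1}F_1(L)+\tau^\gamma F_2(L).\eqno(3.13)$$

{\it Lower bound}. Take any splitting and put
$$E_\tau=\big\{s:\ |s|\le\sqrt L,\ \ w(s)e^{-2|s|^2}\ge e^{-2\tau L}\big\}.$$
We claim that for fixed $\tau\in(0,1)$ and $\delta>0$, uniformly over the
splittings,
$$|E_\tau|\ge\delta L^{\frac d2}\qquad\Longrightarrow\qquad
\D(e^{2L}T[w])\gtrsim(1-\tau)^{d+1}F_1(L).\eqno(3.14)$$
We use the following consequence of the Remez inequality \cite{BG}. If $E$ lies
in a fixed ball and $|E|\ge\delta$, then the sum of the moduli of the
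coefficients of any $P\in{\cal P}_k$ is at most $C_\delta^k\|P\|_{L_2(E)}$.

Let $\sigma>0$. Take $P\in{\cal P}_k$ with $\|P\|_{L_2(K)}=1$, and put
$y=e^{|t|^2}P$. Then $\|y\|\le C$ and $\langle y,h_s\rangle=e^{-|s|^2}f(s)$,
where, in multi-index notation,
$$f(s)=\sum_j\frac{m_j(2s)^j}{j!},\qquad m_j=\int\limits_Kt^jP(t)\,dt.$$
The integral $\int_KP^2=1$ is the linear combination of the $m_j$ with the
coefficients of $P$. So $|m_j|\ge C^{-k}$ for some $j$ with $|j|<k$. Since
$j!\le k^{|j|}$ and $\sqrt L\le k$, one of the Taylor coefficients of
$z\mapsto f(\sqrt L\,z)$ of order less than $k$ has modulus at least
$(\sqrt L/Ck)^k$.

Consider the Taylor polynomial of this function of degree $2k-1$. By the Remez
inequality, its norm in $L_2(E_\tau/\sqrt L)$ is at least
$(\sqrt L/C_\delta k)^k$. The remainder is at most $(C\sqrt L/k)^{2k}$ in the
unit ball, which is negligible because $\sqrt L/k\to0$. Thus
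$\langle T[w]y,y\rangle\ge e^{-(2\tau+\sigma)L+o(L)}$. By the minimax principle,
the $d_k$-th eigenvalue of $T[w]$ satisfies the same bound, and (3.12) gives
(3.14).

Now let $1/\delta$ be an integer. Let $\tau$ be the least of the numbers
$\delta,2\delta,\dots,1-\delta$ for which $|E_\tau|\ge\delta L^{d/2}$, and put
$\tau=1$ if there is none. If $\tau>2\delta$, then
$|E_{\tau-\delta}|<\delta L^{d/2}$. For $|s|^2<(\tau-2\delta)L$ and
$s\notin E_{\tau-\delta}$, inequality (3.2) gives
$$r(s)\ge n\big((\tau-2\delta)L-|s|^2\big)-e^{-2\delta L}.$$
Together with (3.11) and (3.14) this yields
$$\int r(s)\,ds+\D(e^{2L}T[w])\gtrsim(1-\tau)^{d+1}F_1(L)+
\big((\tau-2\delta)_+^\gamma-C\delta\big)_+F_2(L),\eqno(3.15)$$
where $C$ does not depend on $\delta$.

It suffices to consider sequences $L\to\infty$ along which $F_2/F_1$ has a limit
$q\in[0,\infty]$. In (3.15) we let first $L\to\infty$ and then $\delta\to0$,
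recalling that $\tau$ takes finitely many values for each $\delta$.

If $q=0$, then (3.15) gives $\Phi(e^{2L})\gtrsim F_1$, and (3.13) with $\tau=0$
gives the converse. If $q=\infty$, then (3.15) gives $\Phi(e^{2L})\gtrsim F_2$,
and (3.13) with $\tau\downarrow1$ gives the converse. If $0<q<\infty$, then
necessarily $\gamma=d+1$, and the two bounds give
$$\Phi(e^{2L})\sim\min_{0\le\tau\le1}\big((1-\tau)^{d+1}F_1+\tau^{d+1}F_2\big)
=\big(F_1^{-\frac1d}+F_2^{-\frac1d}\big)^{-d}.$$
In all cases (3.10) follows from Theorem 2.\hfill$\square$\medskip

Our last example is the Cauchy transform of the noise,
$$X(t)=\int\limits_{\mathbb R}\frac{\eta(ds)}{t+ia-s},\qquad t\in K=(0,1),
\qquad a>0.\eqno(3.16)$$
Its real and imaginary parts both have the covariance of $\pi{\cal R}_{2a,1}$.
For $0<b\le\infty$ define the Robin capacity of the segment $\Sigma=[0,1]+ia$ by
$${\mathfrak R}(b)=\inf_U\Big(\frac1{2\pi}
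\int\limits_{\operatorname{Im}z>0}|\nabla U|^2+b\int\limits_{\mathbb R}U^2\Big).
\eqno(3.17)$$
Here $U$ runs over compactly supported Lipschitz functions on the closed upper
half-plane which equal $1$ on $\Sigma$. For $b=\infty$ we require $U=0$ on
$\mathbb R$ and omit the last term. The classical duality between capacity and
energy (see \cite[Ch.~2]{FOT}) gives
$$\frac1{{\mathfrak R}(b)}=\min_\mu W_b(\mu),\qquad
W_b(\mu)=\int\limits_0^\infty|\widehat\mu(\omega)|^2
\Big(\frac{1-e^{-2a\omega}}\omega+\frac{2e^{-2a\omega}}{2\pi b+\omega}\Big)\,
d\omega,\eqno(3.18)$$
where $\mu$ runs over probability measures on $[0,1]$. Indeed, the Fourier
transform in the horizontal variable shows that $W_b(\mu)$ is the Green energy of
$\mu$, placed on $\Sigma$, for the boundary condition $\partial_yU=2\pi bU$. By
(3.18), ${\mathfrak R}$ is continuous and strictly increasing on
$(0,\infty]$.\medskip

{\bf Theorem 5}. {\it Assume {\rm(3.1)}. Let $X$ be given by {\rm(3.16)}, let
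$n(v)/v^2\to b\in[0,\infty]$ as $v\to\infty$, and let $2\le p\le\infty$.

{\rm1.} If $b>0$, then $\varphi_p(e^{-L})\sim{\mathfrak R}(b)\,L^2$. For the
Gaussian white noise the same holds with the constant ${\mathfrak R}(\infty)$.

{\rm2.} If $b=0$ and $n$ is regularly varying, then}
$$\varphi_p(e^{-L})\sim\frac{L^2}{2\ln\big(L^2/n(L)\big)}.$$

{\bf Remark 4}. The symmetric gamma noise gives the rate $L^2/(2\ln L)$. A
compound Poisson noise gives $L^2/(4\ln L)$, whatever its intensity.\medskip

{\bf Proof}. Let $\Sigma_*$ be the union of $\Sigma$ and its mirror image in the
real axis. Then
$$\langle h_s,h_{s'}\rangle=\frac12\int\limits_{\Sigma_*}
\frac{|dz|}{(z-s)(\bar z-s')}.$$
The Andr\'eief identity and the formula for the Cauchy determinant turn (3.4)
into
$$e^{2\D(e^{2L}T[w])}=\sum_{k=0}^\infty\frac{e^{2kL}}{2^k(k!)^2}
\int\limits_{\mathbb R^k}\int\limits_{\Sigma_*^k}\Delta(z,s)
\prod_{j=1}^kw(s_j)\,|dz_j|\,ds_j,\eqno(3.19)$$
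$$\Delta(z,s)=\frac{\prod_{i\ne j}|z_i-z_j|\,|s_i-s_j|}
{\prod_{i,j}|z_i-s_j|^2}.$$
We denote by ${\cal I}(\sigma)=-\iint\ln|z-z'|\,\sigma(dz)\sigma(dz')$ the
logarithmic energy of a charge $\sigma$.

Let $\mu$ be a probability measure on $[0,1]$ with a bounded density, and let
$\mu_*$ be obtained by placing $\mu/2$ on each component of $\Sigma_*$. Let
$\rho$ be a bounded probability density on $\mathbb R$ with a finite logarithmic
moment. We keep one term of (3.19), with $k\ge1$, and apply Jensen's inequality
with respect to $\mu_*^{\otimes k}\otimes\rho^{\otimes k}$. This gives
$$\D(e^{2L}T[w])\ge kL-k\int v_s\rho(s)\,ds-\frac{k^2}2\,{\cal I}(\mu_*-\rho)
+\frac k2\,{\cal I}(\rho)-Ck\ln(2k),\eqno(3.20)$$
where $C$ depends only on $a$ and on the bounds for the two densities.

1. {\it Lower bound}. Fix $b'\in(0,b)$. By (3.2) there is a constant $v_*$ such
that $r(s)\ge b'(v_s-v_*)_+^2$ for every splitting. Therefore
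$$r(s)-kv_s\rho(s)\ge-kv_*\rho(s)-\frac{k^2\rho^2(s)}{4b'}.$$
For fixed $\mu$ and $\rho$, inequality (3.20) now implies
$$\Phi(e^{2L})\ge kL-k^2J-O(k\ln(2k)),\qquad
J=\frac12\,{\cal I}(\mu_*-\rho)+\frac1{4b'}\int\rho^2.$$
Taking $k=\lfloor L/(2J)\rfloor$, we get $\Phi(e^{2L})\gtrsim L^2/(4J)$.

Choose $\rho$ so that
$$\widehat\rho(\omega)=g(\omega)e^{-a|\omega|}\widehat\mu(\omega),\qquad
g(\omega)=\frac{2\pi b'}{2\pi b'+|\omega|}.$$
This $\rho$ is the convolution of $\mu$ with a mixture of Cauchy densities. So it
is a bounded probability density of order $O(s^{-2})$. From the identity
$$-\ln|x+iy|=\int\limits_0^\infty
\big(e^{-|y|\omega}\cos x\omega-e^{-\omega}\big)\,\frac{d\omega}\omega$$
we obtain
$${\cal I}(\mu_*-\rho)=\int\limits_0^\infty|\widehat\mu|^2
\Big(\frac{1+e^{-2a\omega}}2+e^{-2a\omega}(g^2-2g)\Big)\frac{d\omega}\omega.$$
Also $\int\rho^2=\frac1\pi\int_0^\infty|\widehat\mu|^2g^2e^{-2a\omega}d\omega$,
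and hence $4J=W_{b'}(\mu)$.

The kernel of $W_{b'}$ is $-\ln|t-t'|$ plus a continuous function. So the minimum
in (3.18) is approached by measures with bounded densities: it suffices to
contract the minimizer slightly and to mollify it. Letting $b'\uparrow b$, we
obtain $\Phi(e^{2L})\gtrsim{\mathfrak R}(b)L^2$.

{\it Upper bound}. Take a test function $U$ from (3.17). We may assume that
$0\le U\le1$, and we extend $U$ evenly to $\mathbb C$. At the real points where
$U(s)>0$, delete the jumps with $|x|>e^{-LU(s)-\sqrt L}$. For $b<\infty$ the
deleted mass is $L^2\big(b\int_{\mathbb R}U^2+o(1)\big)$, and for $b=\infty$
nothing is deleted. By (3.3), $w\le e^{-2LU}$ on $\mathbb R$ for large $L$.

Estimates (3.8) and (3.9) hold for the present kernel with the same proof, since
$1/(z-s)$ has real Taylor coefficients in $z=t+ia$. So the region $|s|>L$
contributes $o(L^2)$ to $\D(e^{2L}T[w])$, and by (2.1) we may restrict (3.19) to
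$|s_j|\le L$.

We use Onsager's device of smearing the charges. Let $\sigma$ be the sum of the
uniform unit charges on the circles of radius $1/L$ about the points $z_j$, minus
the same sum for the points $s_j$. Each circle has energy $\ln L$. Smearing does
not increase the interaction of like charges. It preserves the interaction of
opposite charges, because their discs are disjoint. Hence
$$\Delta(z,s)\le L^{2k}e^{-{\cal I}(\sigma)}.$$
Since $U$ is Lipschitz and equals $1$ on $\Sigma_*$,
$$e^{2kL}\prod_jw(s_j)\le C^k\exp\Big(2L\int U\,d\sigma\Big).$$
The charge $\sigma$ is neutral, so
$(\int U\,d\sigma)^2\le{\cal I}(\sigma)\cdot\frac1{2\pi}\int_{\mathbb C}|\nabla U|^2$.
Consequently,
$$2L\int U\,d\sigma-{\cal I}(\sigma)\le
\frac{L^2}{2\pi}\int\limits_{\mathbb C}|\nabla U|^2.$$
Substituting these bounds into (3.19), we find
$$\D(e^{2L}T[w])\le\frac{L^2}{2\pi}\int\limits_{\operatorname{Im}z>0}|\nabla U|^2
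+\frac12\ln\sum_{k=0}^\infty\frac{(CL^3)^k}{(k!)^2}+o(L^2).$$
The middle term is $O(L^{3/2})$. Adding the deleted mass and minimizing over $U$,
we get $\Phi(e^{2L})\lesssim{\mathfrak R}(b)L^2$.

For the Gaussian noise we have $\Phi(u)=\D(uT[1])$, and both estimates apply with
$w\equiv1$, $r\equiv0$, $b=\infty$. Theorem 2 now proves the first statement.

2. Put $B=L^2/n(L)$, so that $B\to\infty$ and $B=O(L^2)$. Formula (3.9) with
$R=B/\ln^2B$ gives $\Phi(e^{2L})\lesssim L^2/(2\ln B)$.

For the lower bound it suffices to consider splittings with $\int r\le L^2$. Fix
$\delta>0$. At the points where $v_s>\delta L$, inequality (3.2) gives
$$r(s)\ge n(\delta L/2)-e^{-\delta L}\ge n(L)/C_\delta.$$
These points form a set of measure at most $R=C_\delta B$. So there is a set
$E\subset[-R,R]$ of measure $R$ on which $v_s\le\delta L$.

Let $\rho$ be uniform on $E$, and let $\mu$ be the Lebesgue measure. Then
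${\cal I}(\rho)=-\ln R+O(1)$ and ${\cal I}(\mu_*-\rho)\le\ln R+O(1)$. Inequality
(3.20) with $k=\lfloor L/\ln R\rfloor$ yields
$$\D(e^{2L}T[w])\ge\Big(\frac12-\delta-o(1)\Big)\frac{L^2}{\ln B}.$$
Thus $\Phi(e^{2L})\sim L^2/(2\ln B)$. This function of $L$ is regularly varying,
and Theorem 2 completes the proof.\hfill$\square$

\bigskip

\end{document}
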